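\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\KL}{\mathrm{KL}}
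\DeclareMathOperator{\sign}{sign}

\title{Depth separation beyond the square loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depth separation results that leave the weights of the shallow network unrestricted are proved for the square loss. They do not transfer to classification losses, which do not penalize a large output of the correct sign. We prove an exponential separation that holds for all convex losses at once. Let the input be Gaussian, uniform on a cube, or have i.i.d.\ coordinates with any symmetric density bounded below near the origin, and let the label be the product of the signs of the $d$ coordinates. Two hidden layers with $3d$ units achieve arbitrarily small cross-entropy. One hidden layer with $e^{cd}$ units, arbitrary weights and arbitrary activations improves on the zero predictor only by an exponentially small amount. This remains true if each unit is an arbitrary function of $cd$ linear forms.

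The same argument gives a characterization. For classification problems whose noisy labels depend on the signs of the input, shallow networks of width $e^{o(d)}$ reach exactly the risks reached by polynomials of degree $o(d)$ in these signs. We also obtain a log-likelihood gap linear in $d$ between energy-based models with one and two hidden layers. The proofs rest on the fact that the $2^k$ facets of a $k$-dimensional cross-polytope have at most $k+1$ linearly independent projections on any line.
\end{abstract}

\noindent\textbf{Keywords:} Neural networks, Depth separation, Classification, Ridge functions

\section{Introduction}

Depth separation theorems exhibit high-dimensional problems on which one more layer saves exponentially many units. The strongest ones assume nothing about the weights of the shallower network, so that the obstruction is due to the architecture alone. The first such theorem is due to \citet{eldan2016}, for a radial target. \citet{venturi2022} proved one for piece-wise oscillatory targets, and raised two broader questions. How much does the phenomenon depend on the data distribution? Can the power of \emph{shallow} (one-hidden-layer) networks be read off a Fourier expansion of the target?

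These works and their successors measure the error in $L^2$. Classifiers and probabilistic models are instead fitted with the cross-entropy, the hinge loss or the log-likelihood, and this changes what a network has to do. A classifier with small cross-entropy needs the right sign, but its magnitude can vary freely over many orders, so it need not be close to any prescribed function. For example, the indicator of a ball is hard for shallow networks in $L^2$, under a suitable distribution \citep{safran2017}. Yet large multiples of $r^2-\sum_i x_i^2$, a shallow network with $d$ quadratic units, have cross-entropy tending to zero on the corresponding labels. If the weights are bounded, a lower bound for such losses can be proved one unit at a time. If they are not, large units can nearly cancel, and the existing ways of controlling this cancellation depend on the $L^2$ norm of the network.

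In this work we prove separations that depend neither on the weights, nor on the activations, nor on the choice of a convex loss. Our contributions are the following.
\begin{itemize}
\item In section \ref{sec:sep} we consider the label $\prod_i\sign(x_i)$ under a general product distribution, such as the Gaussian. Given any $e^{cd}$ linear projections of rank at most $cd$, we show that one can discard an exponentially small fraction of the distribution so that the label becomes \emph{exactly independent} of each projection (Theorem \ref{thm:parity}). Hence shallow networks of this width are essentially no better than the zero predictor, for every convex loss. Two hidden layers of linear width solve the problem.

\item In section \ref{sec:char} we treat all targets that depend on the signs of the input. We bound the best risk of shallow networks from both sides by the best risk of low-degree polynomials (Theorem \ref{thm:char}). For noisy classification and for $L^1$ regression, this gives a necessary and sufficient Fourier condition for a risk level to be attainable at subexponential width.

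\item In section \ref{sec:further} we separate one from two hidden layers in density estimation, by $\Omega(d)$ nats (Theorem \ref{thm:kl}). We also discuss the misclassification probability, which is not convex. We show that it is $1/2-o(1)$ for shallow ReLU networks under a very heavy-tailed distribution. We do not obtain such a bound under the Gaussian distribution.
\end{itemize}

\subsection{Related works}

The separations of \citet{eldan2016} and \citet{venturi2022} allow arbitrary weights and use heavy-tailed distributions. Those of \citet{daniely2017}, \citet{safran2025} and \citet{bortolotto2026} use compactly supported or Gaussian distributions and bound the weights. \citet{safran2026} separates all adjacent depths with unrestricted weights, on a domain of exponential radius. On domains of polynomial radius, separations at higher depths face barriers from circuit complexity \citep{vardi2020}, and we do not address them.

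The closest work is that of \citet{zhu2026}. They prove $L^2$ lower bounds with unrestricted weights, for ReLU networks and the parity of signs on a union of boxes, and for arbitrary ridge functions on a uniform cube. They also report recent notes that remove the weight bound for radial targets under the Gaussian measure. Their proof on the cube, like ours, finds a test under which every ridge function has small rank. Their test integrates the network against derivatives of a bump function, and bounds a correlation by the $L^2$ norm of the network. For one-sided losses we need tests that are positive measures, each carried by a single class, and a bound in terms of an $L^1$ norm.

For Boolean inputs, exponential lower bounds for depth-two threshold circuits are known when the top weights \citep{hajnal1993} or the bottom weights \citep{forster2001} are bounded. The latter result uses the sign-rank bound of \citet{forster2002}. \citet{martens2013} give a lower bound for restricted Boltzmann machines with bounded weights. Lower bounds have recently been announced for exact representation by sums of ReLUs \citep{williams2026} and for randomized PP protocols \citep{bppp2026}; we use neither. \citet{kamath2020} study linear predictors over a fixed feature space under several losses, and give lower bounds on the dimension for the square loss.

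We borrow several ideas. Turning a dual polynomial into a matrix with small singular values is the pattern matrix method \citep{sherstov2011,razborov2010}, and our estimate of these singular values is a maximal correlation argument as in \citet{mossel2010}. The reweighting in Lemma \ref{lem:weights} is due to \citet{cohen2015}, and plays the role of Forster's transform. Projections of simplices are the B-splines of \citet{curry1966}. Measuring the difficulty of a classification problem by a polynomial degree goes back to \citet{minsky1969}.

\section{Preliminaries}

\subsection{Neural networks}

We denote by $\F_{N,m}$ the set of functions
\begin{equation}\label{eq:net}
g(\bx)=\sum_{j=1}^N h_j(\bW_j\bx),\qquad \bW_j\in\R^{m\times d},
\end{equation}
where each $h_j:\R^m\to\R$ is Borel and bounded on bounded sets. Nothing else is assumed about $h_j$ or $\bW_j$. The class $\F_{N,1}$ contains all shallow networks of width $N$, and each unit may have its own activation. The class $\F_{N,m}$ also contains the two-hidden-layer networks with $N$ second-layer units of fan-in at most $m$, and the sums of $N$ networks of any depth whose first layers have width at most $m$. Our upper bounds use only the ReLU activation $t\mapsto t_+$.

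\subsection{Distribution assumptions}

The input $\bX\in\R^d$ has independent coordinates with a common law $\mu$, which is symmetric and has no atom at $0$. The vector of signs $\bsigma=\sign(\bX)$ is then uniform on $\{\pm1\}^d$ and independent of the magnitudes $|X_i|$. We use the first assumption below for lower bounds and the second for upper bounds.

\begin{assumption}\label{ass:lower}
There are $a>0$ and $\kappa\in(0,1]$ such that $\mu\ge\kappa\cdot\mathrm{Unif}[-a,a]$.
\end{assumption}

\begin{assumption}\label{ass:upper}
There is $B\ge2$ such that $\mu(|x|\le r)+\mu(|x|\ge1/r)\le Br$ for all $r\in(0,1]$.
\end{assumption}

Both hold for the Gaussian, uniform, Laplace and Cauchy laws, and for the density $\frac32\mathrm{sinc}^4(\pi x)$ used by \citet{venturi2022}.

We also need a family of two-scale laws. For $\lambda\ge2$, let $\nu_\lambda$ be the law of $U+Z$, where $U$ and $Z$ are independent, $U$ takes the values $0,2,-2$ with probabilities $\frac12,\frac14,\frac14$, and $Z$ has density proportional to $e^{-\lambda|z|}$ on $[-1,1]$. The law $\nu_\lambda$ is supported in $[-3,3]$ and has density at most $\lambda/(4(1-e^{-\lambda}))\le\lambda/3$. It satisfies Assumption \ref{ass:upper} with $B=O(\lambda)$.

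\subsection{Notation}

For $A\subseteq[d]$ we write $\chi_A(\bsigma)=\prod_{i\in A}\sigma_i$, and $\chi=\chi_{[d]}$. Every function on $\{\pm1\}^d$ has a Fourier expansion $\psi=\sum_A\hat\psi(A)\chi_A$. Its degree is the largest $|A|$ with $\hat\psi(A)\ne0$. Norms and inner products on a finite set refer to the uniform probability measure. Logarithms are natural, and $C$ denotes absolute constants. For integers $1\le D\le d$ we set
\[
T(D)=10^{-8}\,\kappa\,\frac{D^2}{d\,\log^2(2d/D)}~.
\]
Thus $T(D)=\Theta(d)$ when $D=\Theta(d)$ and $\kappa$ is fixed. We have not optimized the numerical constants.

\section{A depth separation for all convex losses}\label{sec:sep}

Let the label of $\bX$ be $\chi(\bsigma)$. Given a convex function $\ell:\R\to[0,\infty)$, the risk of a network $g$ is $\E\,\ell(\chi(\bsigma)g(\bX))$. The choices $\ell(t)=\log(1+e^{-t})$, $(1-t)_+$ and $e^{-t}$ give the cross-entropy, hinge and exponential losses. The choice $|1-t|^p$ gives $L^p$ regression, for any $p\ge1$.

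\begin{theorem}[Informal]
Fix a law $\mu$ satisfying Assumptions \ref{ass:lower} and \ref{ass:upper}. Two-hidden-layer ReLU networks with $3d$ units and $\mathrm{poly}(d,1/\epsilon)$ weights reach cross-entropy $\epsilon$. For some $c>0$ and all large $d$, every one-hidden-layer network with at most $e^{cd}$ units has cross-entropy at least $\log2-e^{-cd}$. The analogous lower bound holds for every convex loss.
\end{theorem}

\subsection{The lower bound}

All our lower bounds for convex losses come from the following object.

\begin{definition}\label{def:cert}
Let $\psi:\{\pm1\}^d\to[-1,1]$ and $\bW_1,\dots,\bW_N\in\R^{m\times d}$. An \emph{$\epsilon$-certificate} is a pair of Borel functions $\omega:\R^d\to[0,1]$ and $\zeta:\R^d\to[-\epsilon,\epsilon]$ such that $\omega$ has bounded support, $\E\,\omega(\bX)\ge1-\epsilon$, and
\begin{equation}\label{eq:cert}
\E\big[\omega(\bX)\,(\psi(\bsigma)-\zeta(\bX))\,g(\bX)\big]=0
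\end{equation}
for every $g$ of the form \eqref{eq:net} with these matrices.
\end{definition}

Since \eqref{eq:cert} is an exact identity, the size of the weights plays no role. Since $\zeta$ is uniformly small, $\psi-\zeta$ has the sign of $\psi$ wherever $|\psi|>\epsilon$. Our main theorem says that every bounded function without low frequencies has certificates.

\begin{theorem}\label{thm:cert}
Let $\psi:\{\pm1\}^d\to[-1,1]$ satisfy $\hat\psi(A)=0$ for all $|A|<D$, and let $\bW_1,\dots,\bW_N\in\R^{m\times d}$ be arbitrary.
\begin{enumerate}
\item[(i)] Suppose that Assumption \ref{ass:lower} holds, $N\le e^{T(D)}$ and $1\le m\le T(D)$. Then there is an $e^{-T(D)}$-certificate.
\item[(ii)] Suppose that $\mu=\nu_{4d}$ and $N(d+1)^m\le e^{D/24}$. Then there is a $4e^{-D/64}$-certificate.
\end{enumerate}
\end{theorem}

The proof starts from a property of the $\ell^1$ sphere in $\R^k$. It has one facet in each orthant $\bs\in\{\pm1\}^k$. The average of a ridge function $h(\bw^T\bx)$ over this facet turns out to have the form
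\begin{equation}\label{eq:informal}
\sum_{l=0}^k c_l\,e_l(s_1w_1,\dots,s_kw_k),
\end{equation}
where $e_l$ is the $l$-th elementary symmetric polynomial and the $c_l$ do not depend on $\bs$. So the vector of the $2^k$ averages lies in a space of dimension at most $k+1$. This space does not depend on $h$, or on the center and radius of the sphere.

Next, we write all but a small part of $\mu^{\otimes d}$ as a mixture of translated products of $t$ such spheres. When $D=\Theta(d)$, we take $k$ constant and $t=\Theta(d)$. A product has $2^{kt}$ faces, each inside one orthant, and the face averages of $g\in\F_{N,1}$ lie in a space $V$ of dimension at most $N(k+1)^t$. Moving the centers leaves $V$ unchanged but changes the values of $\psi$ on the faces, and these patterns of values are nearly orthogonal to one another. Most of them are therefore nearly orthogonal to $V$. Finally, by giving less weight to a few faces, we ensure that a uniformly small correction makes them exactly orthogonal. The complete proof is in appendix \ref{app:cert}.

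\begin{theorem}\label{thm:parity}
Let Assumption \ref{ass:lower} hold and let $T=T(d)$. Let $N\le e^T$, $1\le m\le T$ and $\bW_1,\dots,\bW_N\in\R^{m\times d}$. There is $u:\R^d\to[0,1]$ with $\E\,u(\bX)\ge1-3e^{-T}$ such that, under the law proportional to $u\,d\mu^{\otimes d}$, the label $\chi(\bsigma)$ is a fair sign independent of $\bW_j\bX$, for each $j$. Moreover, for every convex $\ell:\R\to[0,\infty)$,
\begin{equation}\label{eq:parity}
\inf_{g\in\F_{N,m}}\E\,\ell\big(\chi(\bsigma)g(\bX)\big)\ge(1-3e^{-T})\,\ell(0)~.
\end{equation}
\end{theorem}

\begin{proof}
Take a certificate for $\psi=\chi$, with $D=d$ and $\epsilon=e^{-T}$, and set $u=\omega(1-\chi\zeta)/(1+\epsilon)$. Then $0\le u\le1$ and $\E u\ge(1-\epsilon)^2/(1+\epsilon)\ge1-3\epsilon$. By \eqref{eq:cert}, $\E[u\chi g]=0$ for every $g$ built on the given matrices. Taking $g=h(\bW_j\bx)$ with $h$ bounded gives the independence. By Jensen's inequality,
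\[
\E\,\ell(\chi g)\ge\E[u\,\ell(\chi g)]\ge(\E u)\,\ell\Big(\frac{\E[u\chi g]}{\E u}\Big)=(\E u)\,\ell(0)~.\qedhere
\]
\end{proof}

\begin{remark}
Both $\log N$ and $m$ have the optimal order. A single unit with $m=d$ computes the label. The monomial $x_1\cdots x_d$ is a linear combination of $2^{d-1}$ powers of linear forms, and its large multiples have cross-entropy tending to zero.
\end{remark}

\subsection{The upper bound}

The deep network is the usual one for parity.

\begin{proposition}\label{prop:deep}
Let Assumption \ref{ass:upper} hold and let $\epsilon\in(0,1)$. There is a ReLU network with hidden layers of widths $2d$ and $d$, and weights bounded by $\mathrm{poly}(B,d,1/\epsilon)$, whose cross-entropy and hinge risks are at most $\epsilon$.
\end{proposition}

\begin{proof}
For $r\in(0,1]$, let
\begin{equation}\label{eq:deep}
S(\bx)=\sum_{i=1}^d\Big(1-\frac{(x_i+r)_+-(x_i-r)_+}{2r}\Big),\qquad
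f_r=1-2S_++4\sum_{j=1}^{d-1}(-1)^{j-1}(S-j)_+~.
\end{equation}
Then $S\in[0,d]$, and $f_r$ interpolates linearly between the values $(-1)^S$ at integer $S$. If all $|x_i|\ge r$, then $S$ counts the negative coordinates. Hence $|f_r|\le1$, and $f_r=\chi$ outside an event of probability at most $Bdr$. For $M\ge1$, both risks of $Mf_r$ are at most $e^{-M}+(M+1)Bdr$. Take $M=\log(3/\epsilon)$ and $r=\epsilon/(2Bd(M+1))$.
\end{proof}

\section{The power of shallow networks: a Fourier characterization}\label{sec:char}

We now allow any dependence of the target on $\bsigma$. For $\eta\in(0,1]$, an \emph{$\eta$-coercive problem} is a family of convex $1$-Lipschitz functions $\ell_{\bsigma}:\R\to[0,\infty)$, indexed by $\bsigma\in\{\pm1\}^d$, such that
\[
\ell_{\bsigma}(0)\le1\qquad\text{and}\qquad\ell_{\bsigma}(v)\ge\eta|v|-1\quad\text{for all }v\in\R~.
\]
We compare the risk of a network with the best risk of a polynomial in the signs:
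\[
L(g)=\E\,\ell_{\bsigma}(g(\bX)),\qquad L_D=\min_{\deg p<D}\E\,\ell_{\bsigma}(p(\bsigma))~.
\]

\begin{example}
Suppose that the label equals $1$ with probability $\pi(\bsigma)\in[\eta,1-\eta]$, and let $\ell$ be the cross-entropy or hinge loss. Then $\ell_{\bsigma}(v)=\pi(\bsigma)\ell(v)+(1-\pi(\bsigma))\ell(-v)$ is $\eta$-coercive. This covers every Boolean function with label noise of rate $\eta\le1/2$. Regression in $L^1$, with $\ell_{\bsigma}(v)=|v-F(\bsigma)|$ and $|F|\le1$, is $1$-coercive.
\end{example}

\begin{theorem}\label{thm:char}
Consider an $\eta$-coercive problem and let $1\le D\le d$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass:lower}, every $g\in\F_{N,m}$ with $N\le e^{T(D)}$ and $1\le m\le T(D)$ satisfies
\[
L(g)\ge L_D-3\eta^{-1}e^{-T(D)}~.
\]
\item[(ii)] If $\mu=\nu_{4d}$, every $g\in\F_{N,m}$ with $N(d+1)^m\le e^{D/24}$ satisfies $L(g)\ge L_D-12\eta^{-1}e^{-D/64}$.
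\item[(iii)] Under Assumption \ref{ass:upper}, for every $\epsilon\in(0,1)$ there is a shallow ReLU network $g$ with $L(g)\le L_D+\epsilon$ and width at most $\big((Bd/D)^D/(\eta\epsilon)\big)^C$.
\end{enumerate}
\end{theorem}

The lower bounds apply Theorem \ref{thm:cert} to a subgradient of the risk at the optimal polynomial, which is bounded and has no low frequencies. The proof is in appendix \ref{app:char}. At the exponential scale the two sides match.

\begin{corollary}\label{cor:char}
Fix $\mu$ satisfying Assumptions \ref{ass:lower} and \ref{ass:upper}. For each $d$, consider an $\eta_d$-coercive problem with $\eta_d=e^{-o(d)}$, and a risk level $r_d$. The following are equivalent.
\begin{enumerate}
\item Risk at most $r_d+o(1)$ is attained in $\F_{N,m}$, for some $N=e^{o(d)}$ and $m=o(d)$.
\item Risk at most $r_d+o(1)$ is attained by polynomials in $\bsigma$ of degree $o(d)$.
\item Risk at most $r_d+o(1)$ is attained by shallow ReLU networks of width $e^{o(d)}$.
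\end{enumerate}
\end{corollary}

\begin{proof}
Assume 1. For each fixed $\delta\in(0,1)$ we have $T(\lceil\delta d\rceil)=\Theta(d)$. So there is $D=o(d)$ with $T(D)\ge m+\log(Nd/\eta_d)$, and Theorem \ref{thm:char}(i) gives 2. If $D=o(d)$, then $D\log(Bd/D)=o(d)$, so 2 implies 3 by Theorem \ref{thm:char}(iii) with $\epsilon=1/d$. Clearly 3 implies 1.
\end{proof}

\begin{remark}
Condition 2 involves neither $\mu$ nor the activation. For these problems, the need for exponential width is therefore the same under Gaussian, uniform and Cauchy inputs. Below the exponential scale, parts (i) and (iii) leave a gap, and part (i) is void for $D\lesssim\sqrt d\log d$. Under $\nu_{4d}$ the comparison is finer: at fixed $\eta$ and $\epsilon$, and for $D\ge C\log d$, the bounds on $\log N$ in parts (ii) and (iii) differ by a factor $O(\log d)$.
\end{remark}

\section{Two further measures of error}\label{sec:further}

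\subsection{Log-likelihood}

A network $g$ with $\E\,e^{g(\bX)}<\infty$ defines an energy-based model $Q_g$, with density proportional to $e^g$ with respect to $\mu^{\otimes d}$. When $\mu$ is Gaussian, the visible law of a Gaussian--Bernoulli restricted Boltzmann machine with $N$ hidden units is $Q_g$ for some $g\in\F_{N+d,1}$.

\begin{theorem}\label{thm:kl}
Fix $\mu$ satisfying Assumptions \ref{ass:lower} and \ref{ass:upper}. Let $T=T(\lceil d/4\rceil)\ge2$ and $q=\lfloor T/2\rfloor=\Theta(d)$. There is a law $P$ on $\R^d$ with $\KL(P\,\|\,\mu^{\otimes d})=q\log2$ and the following properties.
\begin{enumerate}
\item[(i)] Every model $Q_g$ with $g\in\F_{N,m}$, $N\le e^T$ and $m\le T$ has $\KL(P\,\|\,Q_g)\ge q\log2-4(2/e)^T$.
\item[(ii)] For every $\epsilon\in(0,1)$, some two-hidden-layer ReLU network $g$ with $O(d^2)$ units and $\mathrm{poly}(d,1/\epsilon)$ weights has $\KL(P\,\|\,Q_g)\le\epsilon$.
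\end{enumerate}
\end{theorem}

The law $P$ is $\mu^{\otimes d}$ conditioned on $q$ parity checks. The deep model gains $\Theta(d)$ nats over the base measure, and the shallow one gains an exponentially small amount. The proof is in appendix \ref{app:kl}.

\subsection{Misclassification probability}

The identity $\E[u\chi g]=0$ shows that no network covered by Theorem \ref{thm:parity} has the correct sign almost surely. In fact, its errors carry half of the measure $u|g|\,d\mu^{\otimes d}$. They could still have small probability, if $|g|$ is very large on them. Extending our linear algebra to this case would mean bounding sign-rank in the presence of errors, which would imply lower bounds for unrestricted depth-two threshold circuits \citep{alman2017,kamath2020}.

For ReLU networks and very heavy tails, a separate and elementary argument is available. Like that of \citet{safran2026}, it uses a domain of exponential radius to simplify the first layer.

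\begin{proposition}\label{prop:01}
Let $d\ge16$, and let $\mu$ be the symmetric law under which $\log|x|$ is uniform on $[0,d^6]$. The network $f_1$ of \eqref{eq:deep} equals $\chi(\bsigma)$ almost surely. Every shallow ReLU network $g$ of width $N$, with arbitrary weights, satisfies
\[
\P\big(\chi(\bsigma)g(\bX)\le0\big)\ge\frac12-\frac{6+\log N/\log d}{2\sqrt d}~.
\]
\end{proposition}

The proof is in appendix \ref{app:01}. We leave open whether a constant lower bound on this probability holds for Gaussian inputs and unrestricted weights.

\begin{thebibliography}{99}\small

\bibitem[Alman and Williams(2017)]{alman2017}
J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. In \emph{STOC}, 2017.

\bibitem[arXiv:2612.35214(2026)]{bppp2026}
Inner product is hard for randomized PP protocols. Preprint, arXiv:2612.35214, 2026.

\bibitem[Aspnes et~al.(1994)]{aspnes1994}
J.~Aspnes, R.~Beigel, M.~Furst, and S.~Rudich. The expressive power of voting polynomials. \emph{Combinatorica}, 14(2), 1994.

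\bibitem[Bortolotto et~al.(2026)]{bortolotto2026}
C.~Bortolotto, F.~Ganacim, and R.~I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.

\bibitem[Cohen et~al.(2015)]{cohen2015}
M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem[Curry and Schoenberg(1966)]{curry1966}
H.~B. Curry and I.~J. Schoenberg. On P\'olya frequency functions IV: the fundamental spline functions and their limits. \emph{Journal d'Analyse Math\'ematique}, 17, 1966.

\bibitem[Daniely(2017)]{daniely2017}
A.~Daniely. Depth separation for neural networks. In \emph{COLT}, 2017.

\bibitem[Eldan and Shamir(2016)]{eldan2016}
R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.

\bibitem[Forster(2002)]{forster2002}
J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65(4), 2002.

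\bibitem[Forster et~al.(2001)]{forster2001}
J.~Forster, M.~Krause, S.~V. Lokam, R.~Mubarakzjanov, N.~Schmitt, and H.~U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. In \emph{FSTTCS}, 2001.

\bibitem[Hajnal et~al.(1993)]{hajnal1993}
A.~Hajnal, W.~Maass, P.~Pudl\'ak, M.~Szegedy, and G.~Tur\'an. Threshold circuits of bounded depth. \emph{Journal of Computer and System Sciences}, 46(2), 1993.

\bibitem[Kamath et~al.(2020)]{kamath2020}
P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.

\bibitem[Martens et~al.(2013)]{martens2013}
J.~Martens, A.~Chattopadhyay, T.~Pitassi, and R.~Zemel. On the representational efficiency of restricted Boltzmann machines. In \emph{NIPS}, 2013.

\bibitem[Minsky and Papert(1969)]{minsky1969}
M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

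\bibitem[Mossel(2010)]{mossel2010}
E.~Mossel. Gaussian bounds for noise correlation of functions. \emph{Geometric and Functional Analysis}, 19(6), 2010.

\bibitem[Razborov and Sherstov(2010)]{razborov2010}
A.~A. Razborov and A.~A. Sherstov. The sign-rank of $\mathrm{AC}^0$. \emph{SIAM Journal on Computing}, 39(5), 2010.

\bibitem[Safran(2026)]{safran2026}
I.~Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

\bibitem[Safran and Shamir(2017)]{safran2017}
I.~Safran and O.~Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. In \emph{ICML}, 2017.

\bibitem[Safran et~al.(2025)]{safran2025}
I.~Safran, D.~Reichman, and P.~Valiant. Depth separations in neural networks: separating the dimension from the accuracy. In \emph{COLT}, 2025.

\bibitem[Sherstov(2011)]{sherstov2011}
A.~A. Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing}, 40(6), 2011.

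\bibitem[Vardi and Shamir(2020)]{vardi2020}
G.~Vardi and O.~Shamir. Neural networks with small weights and depth-separation barriers. In \emph{NeurIPS}, 2020.

\bibitem[Venturi et~al.(2022)]{venturi2022}
L.~Venturi, S.~Jelassi, T.~Ozuch, and J.~Bruna. Depth separation beyond radial functions. \emph{Journal of Machine Learning Research}, 23(122), 2022. arXiv:2102.01621.

\bibitem[Williams(2026)]{williams2026}
Exponential spiky, blocky, and ReLU rank lower bounds for disjointness and inner product. Note posted by R.~Williams, 2026. \url{https://people.csail.mit.edu/rrw/ai-findings/spiky-blocky-relu-rank.pdf}.

\bibitem[Zhu and Ren(2026)]{zhu2026}
Z.~Zhu and J.~Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:cert}}\label{app:cert}

We state three lemmas, use them to construct the certificate, and prove them at the end of the section.

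\subsection{Preliminary lemmas}

Let $I_1,\dots,I_t\subseteq[d]$ be disjoint blocks of size $k$, let $I$ be their union, and let $n=kt$. For each $b\in[t]$, let $(\Theta_i)_{i\in I_b}$ be uniform on the simplex $\{\theta_i\ge0,\ \sum_{i\in I_b}\theta_i=1\}$, independently across blocks. Given radii $\rho=(\rho_1,\dots,\rho_t)$ and $\bs\in\{\pm1\}^I$, define the random vector $\bZ^{\rho,\bs}\in\R^d$ by
\[
Z^{\rho,\bs}_i=\rho_bs_i\Theta_i\quad(i\in I_b),\qquad Z^{\rho,\bs}_i=0\quad(i\notin I)~.
\]
The first lemma is the precise form of \eqref{eq:informal}.

\begin{lemma}\label{lem:rank}
Let $\bW\in\R^{m\times d}$. There is a space $V_{\bW}$ of real functions on $\{\pm1\}^I$, depending only on $\bW$ and the blocks, with
\[
\dim V_{\bW}\le(k+1)^t\binom{n+m-1}{m-1}
\]
and the following property. If $v\perp V_{\bW}$, then $\sum_{\bs}v(\bs)\,\E\,h(\bW(\bx_0+\bZ^{\rho,\bs}))=0$ for all radii $\rho$, all $\bx_0\in\R^d$, and all Borel $h:\R^m\to\R$ bounded on bounded sets.
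\end{lemma}

For $\btau\in\{0,\pm1\}^I\times\{\pm1\}^{[d]\setminus I}$ and $\bs\in\{\pm1\}^I$, let $\btau\star\bs\in\{\pm1\}^d$ be obtained from $\btau$ by replacing each zero entry $\tau_i$ with $s_i$. Put $\varphi_{\btau}(\bs)=\psi(\btau\star\bs)$. Let $\Pi_I$ be the product law under which $\tau_i$ takes the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$ for $i\in I$, and is a fair sign for $i\notin I$.

\begin{lemma}\label{lem:rows}
Let $|\psi|\le1$. Let $\mathcal P$ be the orthogonal projection onto a space of functions on $\{\pm1\}^I$ of dimension at most $R$. Then
\[
\E_{\btau\sim\Pi_I}\|\mathcal P\varphi_{\btau}\|_2^2\le\sqrt R\,\Big(\sum_A\hat\psi(A)^2\,2^{-|A\cap I|}\Big)^{1/4}~.
\]
\end{lemma}

\begin{lemma}[\citealp{cohen2015}]\label{lem:weights}
Let $V$ be a space of real functions on a finite set, with $\dim V\le R$, and let $K>0$. There is a function $w$ with values in $[0,1]$ such that $\E(1-w)\le R/K$, and $\|wv\|_\infty^2\le K\|wv\|_2^2$ for all $v\in V$.
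\end{lemma}

\subsection{Construction of the certificate}

Let $\delta=D/d$. Fix integers $k,t\ge1$ with $kt\le d$, and $\epsilon\in(0,1)$. Put $\lambda=4k$, and suppose that $\mu\ge p\,\nu_\lambda$ for some $p\in(0,1]$. These parameters are chosen in section \ref{app:param}.

\paragraph{Step 1: decomposing the distribution.}
Write $\mu=p\nu_\lambda+(1-p)\mu'$ with $\mu'$ symmetric, and sample $\bX$ as follows. Mark each coordinate independently with probability $p$. For a marked coordinate, set $X_i=U_i+Z_i$ as in the definition of $\nu_\lambda$. Draw the other coordinates from $\mu'$.

List the marked coordinates in a uniformly random order and cut the list into consecutive blocks of size $k$, ignoring the remainder. The \emph{radius} of a block is the sum of its $|Z_i|$. A block is \emph{good} if its radius is at most $1$. Let $G$ be the event that there are at least $t$ good blocks. On $G$, let $I_1,\dots,I_t$ be the first $t$ good blocks, $\rho_1,\dots,\rho_t$ their radii, and $I$ their union. By exchangeability, conditionally on $G$, the set $I$ is uniform among the subsets of $[d]$ of size $n=kt$.

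Let $\mathcal G$ be the sigma-algebra generated by the marks, the order and the radii of all blocks. On $G$, define
\[
s_i=\sign(Z_i),\quad\Theta_i=|Z_i|/\rho_b,\quad\tau_i=U_i/2\quad(i\in I_b),\qquad\tau_i=\sign(X_i)\quad(i\notin I)~.
\]
On the region where a block has radius at most $1$, the joint density of its $|Z_i|$ depends only on their sum. Hence, given $\mathcal G$, the vectors $(\Theta_i)_{i\in I_b}$ are independent and uniform on the simplex. Given $\mathcal G$, the four objects $\bs$, $\Theta$, $(U_i)_{i\in I}$ and $(X_i)_{i\notin I}$ are also independent. Negating all the variables of one coordinate preserves their law and the data generating $\mathcal G$. Therefore, given $\mathcal G$, the vector $\bs$ is uniform and $\btau$ has law $\Pi_I$.

Let $\bx_0$ have entries $U_i$ on $I$ and $X_i$ off $I$. Since $|Z_i|\le1$ and $U_i\in\{0,\pm2\}$, almost surely on $G$,
\begin{equation}\label{eq:decomp}
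\bX=\bx_0+\bZ^{\rho,\bs}\qquad\text{and}\qquad\psi(\bsigma)=\varphi_{\btau}(\bs)~.
\end{equation}

\paragraph{Step 2: exact orthogonality.}
For each of the finitely many choices of blocks, let $V=V_{\bW_1}+\dots+V_{\bW_N}$. Its dimension is at most
\[
R=N(k+1)^t\binom{n+m-1}{m-1}~.
\]
Fix a weight $w$ given by Lemma \ref{lem:weights} with $K=R/\epsilon$. Let $\mathcal P$ be the orthogonal projection onto $wV=\{wv:v\in V\}$, and put $\zeta_{\btau}=\mathcal P\varphi_{\btau}$. Neither $w$ nor $\mathcal P$ depends on $\btau$. We have
\begin{equation}\label{eq:orth}
w\,(\varphi_{\btau}-\zeta_{\btau})\perp V\qquad\text{and}\qquad\|\zeta_{\btau}\|_\infty^2\le K\|\zeta_{\btau}\|_2^2~.
\end{equation}
Choose $M\ge3$ with $\P(\|\bX\|_\infty>M)\le\epsilon$. Define two random variables, equal to zero off $G$, and given on $G$ by
\[
\Omega=w(\bs)\,\mathbf 1\{\|\zeta_{\btau}\|_\infty\le\epsilon\}\,\mathbf 1\{\|\bx_0\|_\infty\le M\},\qquad\Xi=\Omega\,\zeta_{\btau}(\bs)~.
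\]
Then $0\le\Omega\le1$ and $|\Xi|\le\epsilon\Omega$, and $\Omega=0$ if $\|\bX\|_\infty>M$. Conditioning on $\mathcal G$ and $\bx_0$ fixes $\btau$ and both indicators. So \eqref{eq:decomp}, \eqref{eq:orth} and Lemma \ref{lem:rank} give
\[
\E\big[(\Omega\,\psi(\bsigma)-\Xi)\,h(\bW_j\bX)\big]=0
\]
for every $j$ and every Borel $h$ bounded on bounded sets.

Let $\omega(\bx)=\E[\Omega\mid\bX=\bx]$, and let $\zeta(\bx)=\E[\Xi\mid\bX=\bx]/\omega(\bx)$, with $\zeta=0$ where $\omega=0$. We can choose versions for which $0\le\omega\le1$, $\omega$ vanishes outside $[-M,M]^d$, and $|\zeta|\le\epsilon$. The last display then gives \eqref{eq:cert}.

\paragraph{Step 3: the discarded mass.}
Let $|A|\ge D$. Apply Maclaurin's inequality to the $d$ numbers equal to $\frac12$ on $A$ and to $1$ off $A$. Since $I$ is a uniform subset of size $n$, this gives
\[
\E\big[2^{-|A\cap I|}\mid G\big]\le\Big(1-\frac{|A|}{2d}\Big)^n\le e^{-\delta n/2}~.
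\]
Now use \eqref{eq:orth}, Markov's inequality, Lemma \ref{lem:rows} and Jensen's inequality. As $\sum_A\hat\psi(A)^2\le1$, we obtain
\[
\P\big(\|\zeta_{\btau}\|_\infty>\epsilon\mid G\big)\le K\epsilon^{-2}\sqrt R\,e^{-\delta n/8}=R^{3/2}\epsilon^{-3}e^{-\delta n/8}~.
\]
The weight $w$ discards mass at most $R/K=\epsilon$, and so does the truncation at $M$. Altogether,
\begin{equation}\label{eq:mass}
1-\E\,\omega(\bX)\le\P(G^c)+2\epsilon+R^{3/2}\epsilon^{-3}e^{-\delta kt/8}~.
\end{equation}

\subsection{Choice of the parameters}\label{app:param}

\paragraph{Part (i).}
Rescaling $\bX$ changes neither $\bsigma$ nor the class of networks, so we may take $a=3$ in Assumption \ref{ass:lower}. Let $T=T(D)\ge1$ and $\Lambda=\log(2/\delta)\ge\log2$. Set
\[
k=\lceil400\Lambda/\delta\rceil,\qquad p=\frac{\kappa}{8k},\qquad t=\Big\lfloor\frac{\kappa d}{32k^2}\Big\rfloor,\qquad\epsilon=e^{-t/4}~.
\]
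The density of $p\nu_\lambda$ is at most $p\lambda/3=\kappa/6$, so $\mu\ge p\nu_\lambda$. Since $k\le402\Lambda/\delta$, we have $t\ge19T-1\ge12T$.

The number of marked coordinates has mean $pd\ge4kt$. By the Chernoff bound, it is less than $2kt$ with probability at most $e^{-kt/2}\le\epsilon$. Since $\E|Z_i|\le1/\lambda$, Markov's inequality shows that each block is good with probability at least $3/4$, and the blocks are independent. By Hoeffding's inequality, fewer than $t$ of the first $2t$ blocks are good with probability at most $e^{-t/4}$. Thus $\P(G^c)\le2\epsilon$.

As $N\le e^t$ and $m\le t$, we have $R\le e^t(k+1)^t\binom{kt+t}{t}\le(e(k+1))^{2t}$. Moreover $k+1\le400e^{2\Lambda}$, so
\[
32+24\log(k+1)\le176+48\Lambda\le400\Lambda\le\delta k~.
\]
It follows that $R^{3/2}e^{-\delta kt/8}\le e^{-t}=\epsilon^4$. The right side of \eqref{eq:mass} is therefore at most $5\epsilon\le5e^{-3T}\le e^{-T}$.

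\paragraph{Part (ii).}
Take $k=d$, $t=1$, $p=1$ and $\epsilon=e^{-D/64}$. Since $\E\,e^{\lambda|Z_i|/2}\le2$, we have $\P(G^c)\le2^de^{-2d}\le\epsilon$. Also $R\le N(d+1)^m\le e^{D/24}$, so $R^{3/2}e^{-D/8}\le\epsilon^4$. The right side of \eqref{eq:mass} is at most $4\epsilon$. This completes the proof of Theorem \ref{thm:cert}, given the lemmas.

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Consider first a single block, identified with $[k]$, of radius $\rho$. The moments of the uniform law on the simplex are $\E\,\Theta^\alpha=(k-1)!\,\alpha!/(|\alpha|+k-1)!$. Hence, for $\bxi\in\R^k$,
\[
\E\exp\Big(\mathrm i\rho\sum_i\xi_is_i\Theta_i\Big)=\sum_{\alpha\in\mathbb N^k}\frac{(k-1)!\,(\mathrm i\rho)^{|\alpha|}}{(|\alpha|+k-1)!}\prod_i(s_i\xi_i)^{\alpha_i},
\]
and the series converges absolutely. Write each $\alpha$ uniquely as $2\beta+\mathbf 1_A$, with $\beta\in\mathbb N^k$ and $A\subseteq[k]$. The product equals $\bxi^{2\beta}\prod_{i\in A}s_i\xi_i$, and its coefficient depends on $A$ only through $|A|$. The series therefore equals
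\[
\sum_{l=0}^kc_l(\rho,\bxi)\,e_l(s_1\xi_1,\dots,s_k\xi_k),\qquad c_l(\rho,\bxi)=\sum_{\beta\in\mathbb N^k}\frac{(k-1)!\,(\mathrm i\rho)^{2|\beta|+l}\,\bxi^{2\beta}}{(2|\beta|+l+k-1)!}~.
\]

Now let $\mathbf z\in\R^m$ and $\bxi=\bW^T\mathbf z$. By independence of the blocks, the function $\bs\mapsto\E\exp(\mathrm i\,\mathbf z^T\bW\bZ^{\rho,\bs})$ is a complex linear combination of the $(k+1)^t$ functions
\[
\bs\mapsto\prod_{b=1}^te_{l_b}\big((s_i\xi_i)_{i\in I_b}\big),\qquad(l_1,\dots,l_t)\in\{0,\dots,k\}^t~.
\]
Each of these is a homogeneous polynomial in $\mathbf z$ of degree at most $n$. It has at most $\binom{n+m-1}{m-1}$ coefficients, which are real functions of $\bs$. Let $V_{\bW}$ be the span of all these coefficients. If $v\perp V_{\bW}$, the compactly supported signed measure $\sum_{\bs}v(\bs)\,\mathrm{Law}(\bW\bZ^{\rho,\bs})$ has zero Fourier transform, so it is zero. Integrating $h(\bW\bx_0+\cdot)$ against it gives the claim.
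\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rows}]
Let $\Gamma$ be the operator $f\mapsto\E_{\btau}\langle f,\varphi_{\btau}\rangle\varphi_{\btau}$. Then
\[
\E\|\mathcal P\varphi_{\btau}\|_2^2=\operatorname{tr}(\mathcal P\Gamma)\le\sqrt R\,\|\Gamma\|_{\mathrm{HS}}~.
\]
Let $\btau,\btau'$ have law $\Pi_I$ and let $\bs,\bs'$ be uniform, all independent. Put $\mathbf a=\btau\star\bs$, $\mathbf b=\btau\star\bs'$, $\mathbf a'=\btau'\star\bs$ and $\mathbf b'=\btau'\star\bs'$. Since $|\psi|\le1$,
\[
\|\Gamma\|_{\mathrm{HS}}^2=\E\langle\varphi_{\btau},\varphi_{\btau'}\rangle^2=\E\,\psi(\mathbf a)\psi(\mathbf b)\psi(\mathbf a')\psi(\mathbf b')\le\Big(\E\big(\E[\psi(\mathbf a)\mid\mathbf b,\mathbf a',\mathbf b']\big)^2\Big)^{1/2}~.
\]
The quadruples $(a_i,b_i,a_i',b_i')$ are independent across $i$. So the variables $\gamma_i=\E[a_i\mid b_i,a_i',b_i']$ are independent with mean zero, and the conditional expectation above equals $\sum_A\hat\psi(A)\prod_{i\in A}\gamma_i$. Its second moment is $\sum_A\hat\psi(A)^2\prod_{i\in A}\E\gamma_i^2$.

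We always have $\E\gamma_i^2\le1$, so it remains to show that $\E\gamma_i^2\le\frac12$ for $i\in I$. For such $i$, the probabilities of the outcomes with $b_i=1$, multiplied by $32$, are
\[
\begin{array}{c|cccc}
(a_i',b_i')&(1,1)&(-1,-1)&(-1,1)&(1,-1)\\\hline
a_i=1&6&4&1&1\\
a_i=-1&1&1&2&0
\end{array}
\]
The outcomes with $b_i=-1$ are obtained by negating all four signs. Hence
\[
\E\gamma_i^2=\frac2{32}\Big(\frac{25}7+\frac95+\frac13+1\Big)=\frac{44}{105}<\frac12~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
We include a proof for completeness. Fix $\gamma>0$. For a function $q$ with values in $[0,1]$, let $Q_q(v)=\E[(q+\gamma)v^2]$. Consider the set of $q$ such that
\[
q(s)v(s)^2\le K\,Q_q(v)\qquad\text{for all points $s$ and all $v\in V$.}
\]
It is compact and contains $0$. Take $q$ in this set with $\E q$ maximal. Let $(v_j)$ be a $Q_q$-orthonormal basis of $V$, and put $H(s)=\sum_jv_j(s)^2=\max\{v(s)^2:Q_q(v)\le1\}$.

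If $q(s)<1$, then $q(s)H(s)=K$. Otherwise we could increase $q(s)$ slightly, which only increases $Q_q$ and so preserves the constraints at the other points. Since $\E[qH]\le\sum_jQ_q(v_j)\le R$, we get $\E(1-q)\le\P(q<1)\le R/K$.

Let $\gamma\to0$ along a sequence for which $q$ converges. The limit satisfies $\E(1-q)\le R/K$ and $qv^2\le K\,\E[qv^2]$ for all $v\in V$. Take $w=\sqrt q\ge q$.
\end{proof}

\section{Proof of Theorem \ref{thm:char}}\label{app:char}

By coercivity, the minimum defining $L_D$ is attained at some polynomial $p$. Since $L_D\le1$, it satisfies $\E|p(\bsigma)|\le2/\eta$.

\subsection{The lower bounds}

By the optimality condition for $p$, there are subgradients $\psi(\bsigma)\in\partial\ell_{\bsigma}(p(\bsigma))$ such that $\psi$ is orthogonal to all polynomials of degree less than $D$. The losses are $1$-Lipschitz, so $|\psi|\le1$. Put $b(\bsigma)=\ell_{\bsigma}(p(\bsigma))-\psi(\bsigma)p(\bsigma)$. Then
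\[
\ell_{\bsigma}(v)\ge b(\bsigma)+\psi(\bsigma)v\quad\text{for all }v,\qquad b(\bsigma)\le\ell_{\bsigma}(0)\le1,\qquad\E\,b=L_D~.
\]

Let $(\omega,\zeta)$ be an $\epsilon$-certificate for $\psi$ and the matrices of $g$. We show that $L(g)\ge L_D-3\epsilon/\eta$, which gives (i) and (ii) by Theorem \ref{thm:cert}. We may assume that $\theta=\epsilon/\eta\le1$, since otherwise the bound is trivial. Combining the two lower bounds on $\ell_{\bsigma}$,
\[
\ell_{\bsigma}(v)\ge(1-\theta)(b+\psi v)+\theta(\eta|v|-1)~.
\]
By \eqref{eq:cert}, $|\E[\omega\psi g]|\le\epsilon\,\E[\omega|g|]<\infty$. Since $b\le1$, we also have $\E[\omega b]\ge L_D-\epsilon$. Therefore
\[
L(g)\ge\E[\omega\,\ell_{\bsigma}(g)]\ge(1-\theta)(L_D-\epsilon)+(\theta\eta-\epsilon)\,\E[\omega|g|]-\theta\ge L_D-\epsilon-2\theta\ge L_D-\frac{3\epsilon}\eta~.
\]

\subsection{The upper bound}

The polynomial $p$ has at most $(ed/D)^D$ monomials, with coefficients bounded by $2/\eta$. The risk is $1$-Lipschitz with respect to the $L^1$ norm. So part (iii) follows from the next lemma, with $\gamma=\frac12\epsilon\eta\,(ed/D)^{-D}$. Its proof is a standard sparse grid expansion.

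\begin{lemma}
Let Assumption \ref{ass:upper} hold, and let $|A|\le D$ and $\gamma\in(0,1)$. There is a shallow ReLU network $g$ of width at most $(B^D/\gamma)^C$ with $\E|g(\bX)-\chi_A(\bsigma)|\le\gamma$.
\end{lemma}

\begin{proof}
For $l\ge0$, let $q_l$ be the Fej\'er mean of order $8^l$ of the periodic function $\sign(\sin(\pi x/2^l))$. Then $|q_l|\le1$, and $q_l$ is a sum of at most $3\cdot8^l$ complex exponentials, with coefficients of modulus at most $1$ and frequencies at most $\pi4^l$.

The Fej\'er kernel of order $M$ has mass at most $C/(M\theta)$ at angles larger than $\theta$. Hence $|q_l(x)-\sign(x)|\le C2^{-l}$ for $2^{-l}\le|x|\le2^{l-1}$. By Assumption \ref{ass:upper}, $\|q_l-\sign\|_{L^1(\mu)}\le CB2^{-l}$.

Let $\Delta_l=q_l-q_{l-1}$, with $q_{-1}=0$. By independence of the coordinates, the series
\[
\chi_A(\sign(\bx))=\sum_{\mathbf l\in\mathbb N^A}\prod_{i\in A}\Delta_{l_i}(x_i)
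\]
converges absolutely in $L^1(\mu^{\otimes d})$. The terms with $|\mathbf l|>J$ have total norm at most
\[
(CB)^D\sum_{|\mathbf l|>J}2^{-|\mathbf l|}\le(CB)^D\,2^{-J/2}\Big(\sum_{l\ge0}2^{-l/2}\Big)^D~.
\]
As $B\ge2$, this is at most $\gamma/2$ for some $J$ with $2^J\le(B^D/\gamma)^C$.

There are at most $2^{J+D}$ remaining terms. Their sum is real, and expands into at most $H=C^D16^J$ functions $\alpha\cos(\bw^T\bx+\beta)$. Here $|\alpha|\le1$, and $\bw$ is supported on $A$ with $\|\bw\|_1\le\pi D4^J$. Replace each cosine by its piece-wise linear interpolant of mesh $r$ on the range $|\bw^T\bx|\le\pi D4^J/r$, extended by constants. This takes $CD4^J/r^2$ ReLUs. The range is left only if $|X_i|>1/r$ for some $i\in A$, so the $L^1$ error is at most $r+2BDr$. The choice $r=\gamma/(6BDH)$ proves the lemma.
\end{proof}

\section{Proofs for section \ref{sec:further}}

\subsection{Proof of Theorem \ref{thm:kl}}\label{app:kl}

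Choose $A_1,\dots,A_q\subseteq[d]$ such that the symmetric difference of every nonempty subfamily has size at least $d/4$. Independent uniform sets fail with probability at most $2^qe^{-d/8}<1$, so such sets exist. Let $P$ have density
\[
\varrho=\prod_{j=1}^q\big(1+\chi_{A_j}(\bsigma)\big)\in\{0,2^q\}
\]
with respect to $\mu^{\otimes d}$. Then $\KL(P\,\|\,\mu^{\otimes d})=q\log2$. If $\KL(P\,\|\,Q_g)$ is finite, then $g$ is $P$-integrable and
\begin{equation}\label{eq:kl}
\KL(P\,\|\,Q_g)=q\log2-\E[\varrho g]+\log\E\,e^g~.
\end{equation}

\paragraph{Part (i).}
The function $\psi=2^{-q}(\varrho-1)$ satisfies the hypothesis of Theorem \ref{thm:cert} with $D=\lceil d/4\rceil$. Take a certificate with $\epsilon=e^{-T}$ for the matrices of $g$, and set
\[
\varrho'=\varrho-2^q\omega(\psi-\zeta)=(1-\omega)\varrho+\omega(1+2^q\zeta)~.
\]
Since $2^q\epsilon\le1$, we have $\varrho'\ge0$. Applying \eqref{eq:cert} to the constant function and to $g$ gives $\E\varrho'=1$ and $\E[\varrho'g]=\E[\varrho g]$. Moreover, $|\varrho'-1|\le2^q(1-\omega+\epsilon)$. By the Gibbs variational inequality,
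\[
\E[\varrho g]-\log\E\,e^g\le\E[\varrho'\log\varrho']\le\E(\varrho'-1)^2\le4^{q+1}\epsilon\le4(2/e)^T~.
\]
Together with \eqref{eq:kl}, this proves (i).

\paragraph{Part (ii).}
Let $r\le1/2$, and let $f_{r,j}$ be the network \eqref{eq:deep} on the coordinates in $A_j$. Set
\[
g=-M\Big(\sum_{j=1}^q\frac{1-f_{r,j}}2+\sum_{i=1}^d\Big(2-\frac{|x_i|}r\Big)_+\Big)~.
\]
This is a two-hidden-layer ReLU network with $O(d^2)$ units, and $-3Md\le g\le0$. If $\varrho(\bx)=0$, then either some $|x_i|<r$ or some $f_{r,j}(\bx)=-1$, so $g(\bx)\le-M$. Hence $\E\,e^g\le2^{-q}+e^{-M}$.

If $\varrho(\bx)>0$ and all $|x_i|\ge2r$, then $g(\bx)=0$. The magnitudes $|x_i|$ have the same law under $P$ as under $\mu^{\otimes d}$, so $-\E[\varrho g]\le3Md\cdot2Bdr$. By \eqref{eq:kl},
\[
\KL(P\,\|\,Q_g)\le2^qe^{-M}+6MBd^2r~.
\]
Take $M=q+\log(2/\epsilon)$ and $r=\epsilon/(12MBd^2)$.

\subsection{Proof of Proposition \ref{prop:01}}\label{app:01}

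The first claim holds because all $|X_i|\ge1$. For the second, let $k=\lceil\log N/\log d\rceil+2$. We show that, with probability at least $1-4/d$ over the magnitudes $|X_i|$, the network $g$ is a polynomial of degree at most $k+1$ in $\bsigma$.

Consider a unit $(\bw^T\bx+b)_+$, and sort the nonzero numbers $|w_iX_i|$ as $y_1>y_2>\cdots$. Suppose that the signs of the $k$ leading coordinates determine whether the unit is active. Then the unit is a function of $k$ signs times an affine function of $\bsigma$, so it has degree at most $k+1$.

Otherwise, for some choice of signs, the partial sums $S_j=b\pm y_1\pm\dots\pm y_j$ satisfy $|S_k|\le\sum_{i>k}y_i$. By the triangle inequality, $|S_j|\le d\,y_{j+1}$ for all $j\le k$. For each $j\in[k]$, either $y_{j+1}\ge y_j/(2d)$ or $|S_j|<y_j/2$. So at least one of the following holds:
\[
y_{j+1}\in\big[y_j/(2d),\,y_j\big],\qquad y_j\in\big[\tfrac23|S_{j-1}|,\,2|S_{j-1}|\big]~.
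\]
Thus at least $k/2$ of the numbers $\log y_1,\dots,\log y_{k+1}$ each lie in a set of length at most $\log(6d)\le d$, determined by the preceding numbers and the signs.

Fix an ordered list of $k+1$ distinct coordinates, the $k$ signs, and the positions at which this occurs. Revealing the magnitudes in order shows that the probability is at most $(d/d^6)^{k/2}$. There are at most $(4d)^{k+1}$ such choices. Since $d\ge16$, the unit fails with probability at most $4d\,(4d^{-3/2})^k\le4d^{1-k}$. A union bound over the $N$ units gives $4Nd^{1-k}\le4/d$.

We finish with the argument of \citet{aspnes1994}. Let $p$ have degree at most $k+1$, and let $E=\{\bsigma:\chi p\le0\}$. Suppose that $|E|<\sum_{j<(d-k-1)/2}\binom dj$. Then some nonzero multilinear polynomial $f$ of degree less than $(d-k-1)/2$ vanishes on $E$, and so $\E[\chi pf^2]>0$. This is impossible, because $pf^2$ has degree less than $d$.

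Each binomial coefficient is at most $2^d/\sqrt d$, and at most $k+2$ integers lie within $(k+1)/2$ of $d/2$. Hence $\P(E)\ge\frac12-\frac{k+2}{2\sqrt d}$. Averaging over the magnitudes,
\[
\P(\chi g\le0)\ge\frac12-\frac{k+2}{2\sqrt d}-\frac2d\ge\frac12-\frac{6+\log N/\log d}{2\sqrt d}~.
\]

\end{document}
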